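# What Tight Stratified Programs Can Define

Claude

*Autonomous unpublished manuscript*

## Abstract

Erdem and Lifschitz showed that the usual definition of transitive closure is tight on finite acyclic relations. We ask whether such a recursive definition can be rewritten, using auxiliary predicates and stratified negation, so that it is tight without an acyclicity assumption. We consider programs without object constants, function symbols or arithmetic, applied to finite inputs. If a query is preserved under homomorphisms, and is defined by a stratified program that is tight on its answer set for every input, then it is a union of conjunctive queries. This extends Rossman's homomorphism preservation theorem from first-order logic to a class of programs that expresses all polynomial-time queries on ordered inputs. For transitive closure we obtain a converse to the theorem of Erdem and Lifschitz: on a class of graphs closed under inverse homomorphisms, it has a tight stratified definition iff all graphs in the class are acyclic.

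## 1 Introduction

The subject of this note is how much recursion a tight logic program can contain. Fages (1994) proved that tightness guarantees the agreement between answer sets (Gelfond and Lifschitz 1988) and the models of the completion (Clark 1978). Erdem and Lifschitz (2003) studied tightness relative to a set of literals and applied it to the definition *Def* of transitive closure:

$$
\begin{array}{l}
tc(x,y)\leftarrow p(x,y)\\
tc(x,y)\leftarrow p(x,v),\ tc(v,y).
\end{array}
$$

Their Theorem 2 gives conditions under which adding *Def* to a program preserves tightness. On a finite domain, one of these conditions says that $p$ is acyclic, and they show by an example that it cannot be dropped.

That example is about one pair of rules. Is acyclicity needed because of the way *Def* is written, or because of what it defines? Rewriting sometimes helps. Consider the stratified program

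$$
\begin{array}{l}
branch\leftarrow p(x,y),\ p(x,z),\ y\neq z\\
tc(x,y)\leftarrow \mathit{not}\ branch,\ p(x,y)\\
tc(x,y)\leftarrow \mathit{not}\ branch,\ p(x,v),\ v\neq y,\ tc(v,y).
\end{array}
\tag{1}
$$

It is tight on its answer set for every finite relation $p$. It computes the transitive closure whenever $p$ is a partial function, with or without cycles.

We show that no stratified program achieves this for arbitrary finite relations, and that the obstacle is common to all negation-free definitions. If such a definition can be replaced by a stratified program that is tight for all finite inputs, then it can be replaced by nonrecursive negation-free rules. The only property of the definition that we use is preservation under homomorphisms.

There are two motives for this study.

First, tightness is what justifies using the completion to compute answer sets and to verify programs (Fandinno, Lifschitz and Temple 2024). Ordered completion (Asuncion et al. 2012) handles other programs by introducing predicates whose extents are guessed and then checked. Our theorem shows that auxiliary predicates with stratified definitions cannot make an essentially recursive negation-free definition tight.

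Second, the result is a preservation theorem. Ajtai and Gurevich (1994) proved that a first-order query defined by a negation-free program is a union of conjunctive queries. Rossman (2008; 2025) proved this for every first-order query preserved under homomorphisms of finite structures. For recursive languages, Feder and Vardi (2003) showed that inequalities and negated input atoms can be eliminated from definitions of homomorphism-preserved queries, when no other negation is present. Dawar and Kreutzer (2008) found a homomorphism-preserved query in least fixpoint logic that has no negation-free definition. We show that Rossman's conclusion survives any number of layers of negation and recursion, provided that the program is tight.

Sections 2 and 3 introduce programs with inputs and the tightness condition. The main theorem is stated in Section 4 and applied to transitive closure in Section 5. The example in Section 6 shows that tightness cannot be replaced in the main theorem by the correctness of the completion. All proofs are collected in Section 7.

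## 2 Programs and Inputs

Fix a finite set of *input predicates*. An *input* $A$ is a finite nonempty structure for these predicates. The ground atoms true in $A$ are its *facts*.

A *program* is a finite set of rules $\mathit{Head}\leftarrow\mathit{Body}$. The head is an atom whose predicate is not an input predicate. The body is formed from atoms, equalities, $\top$ and $\bot$ using conjunction, disjunction and *not*, which may be nested. We write $x\neq y$ for $\mathit{not}\ (x=y)$. All arguments are variables, so that there are no object constants, function symbols or arithmetic. Programs contain no constraints unless we say otherwise.

By $\Pi(A)$ we denote the ground program consisting of the facts of $A$ and all instances of the rules of $\Pi$ over $A$, with equalities evaluated. Answer sets and completion for ground programs are understood as in (Erdem and Lifschitz 2003).

A program is *stratified* (Apt, Blair and Walker 1988) if its predicates can be assigned levels, 0 for input predicates and positive integers for the others, so that in every rule

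- no predicate in the body has a higher level than the head, and
- every predicate in the scope of *not* has a lower level than the head.

In this case $\Pi(A)$ has exactly one answer set, obtained by forming least fixpoints level by level. For instance, (1) is stratified, with $branch$ at level 1 and $tc$ at level 2.

A $k$-ary *query* $Q$ on a class $\mathcal K$ of inputs assigns a relation $Q(A)\subseteq A^k$ to each $A\in\mathcal K$. We allow $k=0$. A stratified program $\Pi$ *defines* $Q$ on $\mathcal K$ if it has a predicate whose extent in the answer set of $\Pi(A)$ is $Q(A)$ for every $A\in\mathcal K$. There is no restriction on the number or arity of its other predicates.

## 3 Tightness for an Input

We recall the definition from (Erdem and Lifschitz 2003). Consider a ground program and a set $X$ of atoms. An atom $L\in X$ is a *parent* of an atom $L'\in X$ if some rule with head $L'$ has a body that is satisfied by $X$ and contains $L$ outside the scope of *not*. The *ancestor* relation is the transitive closure of the parent relation. For finite $X$, the program is *tight on* $X$ if no atom is its own ancestor.

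We say that a stratified program $\Pi$ is *tight for* an input $A$ if $\Pi(A)$ is tight on its answer set.

This is a weak requirement. It holds if $\Pi(A)$ is absolutely tight, or tight on all sets closed under it, or tight on all models of its completion. Our impossibility results therefore apply to these stronger conditions too. Adding constraints that the answer set satisfies would make no difference here, because constraints do not contribute to the parent relation.

For instance, (1) is tight for every input. A cycle of parents would consist of atoms $tc(v_i,y)$, where the $v_i$ form a $p$-cycle that avoids $y$ and from which $y$ is reachable. That is impossible when $p$ is a partial function, and otherwise no $tc$ atom is derived.

Every first-order query is defined by a nonrecursive stratified program, which is tight for every input. But tight programs can do much more.

**Proposition 1.** *Let $<$ be a binary input predicate. Every isomorphism-invariant polynomial-time query on the inputs in which $<$ is a strict linear order is defined, on these inputs, by a stratified program that is tight for all inputs, ordered or not.*

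## 4 Tightness and Homomorphisms

A *homomorphism* $h:A\to A'$ is a function that maps facts to facts. A query $Q$ on $\mathcal K$ is *preserved under homomorphisms* if $h(Q(A))\subseteq Q(A')$ for every homomorphism $h:A\to A'$ between members of $\mathcal K$.

A *conjunctive formula* is obtained from a conjunction of input atoms and equalities by quantifying some of its variables existentially. A query is a *union of conjunctive queries* on $\mathcal K$ if it is expressed there by a finite disjunction of conjunctive formulas. In other words, it can be defined with no recursion, no negation and no auxiliary predicates.

For any input $B$, let $\mathcal K_B$ be the class of inputs that have a homomorphism to $B$.

**Theorem 1.** *For any input $B$ and any query $Q$ on $\mathcal K_B$ that is preserved under homomorphisms, the following conditions are equivalent:*

1. *$Q$ is defined on $\mathcal K_B$ by a stratified program that is tight for every member of $\mathcal K_B$;*
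2. *$Q$ is a union of conjunctive queries on $\mathcal K_B$.*

If $B$ has one element and all possible facts, then $\mathcal K_B$ contains every input. Hence:

**Corollary 1.** *A query on the class of all inputs that is preserved under homomorphisms is defined by a stratified program tight for every input iff it is a union of conjunctive queries.*

Rossman's theorem is the special case when the program is nonrecursive. Since queries defined without *not* are preserved under homomorphisms, we also get:

**Corollary 2.** *A query defined by a negation-free program can be defined by a stratified program tight for every input iff it can be defined by a nonrecursive negation-free program.*

## 5 Transitive Closure

In this section and the next, the only input predicate is the binary predicate $p$, so that inputs are directed graphs. Loops count as cycles.

A class $\mathcal K$ is *closed under inverse homomorphisms* if $\mathcal K_B\subseteq\mathcal K$ for every $B\in\mathcal K$. Any assumption about the input that is expressed by negation-free rules and constraints describes such a class. One example is acyclicity, which Erdem and Lifschitz express by *Def* and $\leftarrow tc(x,x)$. Another is the absence of cycles shorter than a given length.

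Among all assumptions of this kind, acyclicity is the weakest that works, however the stratified definition is chosen.

**Theorem 2.** *For any class $\mathcal K$ of finite directed graphs closed under inverse homomorphisms, the following conditions are equivalent:*

1. *every member of $\mathcal K$ is acyclic;*
2. *transitive closure is defined on $\mathcal K$ by a stratified program that is tight for every member of $\mathcal K$;*
3. *there is a stratified program $\Pi$, without constraints, such that for every $A\in\mathcal K$ the extent of $tc$ in every model of the completion of $\Pi(A)$ is the transitive closure of $p$.*

Stratification is essential in both theorems. Kolaitis (1990) proved that every fixpoint query on finite structures belongs to an implicitly definable tuple of queries. In particular, there is a first-order sentence that is satisfied by exactly one expansion of each finite graph, and in that expansion $tc$ is the transitive closure of $p$. Choose the extents of its new predicates by rules of the form

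$$q(\bar x)\leftarrow \mathit{not}\ \mathit{not}\ q(\bar x).$$

Define an atom $ok$ expressing the sentence by nonrecursive rules, and add $f\leftarrow \mathit{not}\ f,\ \mathit{not}\ ok$. For every input, the result is absolutely tight and has exactly one answer set, in which $tc$ has the required extent.

## 6 Example: Detecting a Cycle

Theorem 2 may suggest that tightness could be replaced in Theorem 1 by the requirement that the answer set be the only model of the completion. The following negation-free program shows that it cannot:

$$
\begin{array}{l}
r(x,y,u)\leftarrow p(x,y)\\
r(x,y,u)\leftarrow p(u,w),\ p(x,v),\ r(v,y,w)\\
r(x,y,u)\leftarrow p(u,w),\ r(v,v,w)\\
cyclic\leftarrow r(v,v,u).
\end{array}
\tag{2}
$$

The last argument of $r$ moves along an edge at every recursive call. It can move forever only if the graph has a cycle, and then the third rule derives all the atoms that might have had circular support.

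**Proposition 2.** *For every finite graph, the completion of program (2) has exactly one model, and that model contains $cyclic$ iff the graph has a cycle. No stratified program that is tight for every finite graph defines this query.*

Thus some queries have a negation-free definition with a correct completion, but no stratified definition whose correctness on all inputs follows from Fages' theorem.

## 7 Proofs

The proof of Theorem 1 has two parts. We first enlarge inputs, without affecting the query, so that the conditions tested by the program depend only on conjunctive formulas of bounded size. Lemmas 1 and 2 do this by adapting the co-retract construction of Rossman (2008) to formulas with free variables. Then we show that a long derivation over an enlarged input can be closed into a cycle over another input. The construction in Lemma 4 is an elementary relative of the theorem of Herwig and Lascar (2000) on extending partial automorphisms. The proof does not depend on the results of either paper.

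### Normal form

Convert the body of each rule of a stratified program to disjunctive normal form, treating formulas $\mathit{not}\ F$ as atoms, and split the rule accordingly. This does not change the answer set or the models of the completion, and it creates no new parents. So we assume that every rule of level $\ell$ has the form

$$
q(\bar x)\leftarrow\gamma(\bar z),\ q_1(\bar x_1),\dots,q_j(\bar x_j),
\tag{3}
$$

where $j\geq0$, the $q_i$ have level $\ell$, the *guard* $\gamma$ contains only equality and predicates of lower levels, and $\bar z$ lists all variables of the rule.

A *derivation* is a finite tree built from instances of rules (3) of one level whose guards are true in the answer set. The head of an instance labels a node, and its $j$ remaining body atoms label the node's immediate successors. An atom of positive level belongs to the answer set iff it has a derivation. Along a branch, read from the root, each atom is an ancestor of all earlier atoms in the sense of Section 3.

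### Types and paddings

The *$n$-type* of a tuple in an input is the set of conjunctive formulas with at most $n$ quantifiers that it satisfies. For a given length of the tuple there are finitely many such formulas up to equivalence, and hence finitely many $n$-types. The $n$-type records the equalities and facts among the entries, and it determines the $n$-types of subtuples.

Writing the facts of a structure as a conjunctive formula gives the following observation.

> (T) Let $\bar s$ in $A$ and $\bar s'$ in $A'$ have the same $n$-type. Let $M$ be a structure consisting of the entries of $\bar s$ and at most $n$ other elements. If there is a homomorphism $M\to A$ fixing $\bar s$, then there is a homomorphism $M\to A'$ sending $\bar s$ to $\bar s'$.

Below, "formula" means a first-order formula over the input predicates. A formula is *simple* if, for some $n$, its truth on a tuple in an input is determined by the $n$-type of that tuple. This amounts to being equivalent, on inputs, to a Boolean combination of conjunctive formulas.

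A *scheme* $\Phi$ is a first-order description of an input $\Phi(A)$ in terms of an arbitrary input $A$. It has finitely many function symbols, called *tags*, possibly of arity 0. The elements of $\Phi(A)$ are formal terms $f(\bar a)$, where $f$ is a tag and $\bar a$ is a tuple in $A$. For each tag, a formula in $\bar a$ says whether $f(\bar a)$ is an element. For each input predicate and tuple of tags, a formula says which of the corresponding atoms are facts.

For any formula $\varphi(y_1,\dots,y_k)$ and tags $f_1,\dots,f_k$, the condition

$$f_1(\bar a_1),\dots,f_k(\bar a_k)\text{ are elements of }\Phi(A)\text{ and satisfy }\varphi\text{ there}$$

is expressed in $A$ by a formula in $\bar a_1,\dots,\bar a_k$. These formulas are the *$\Phi$-translations* of $\varphi$. If all of them are simple, we say that $\Phi$ *simplifies* $\varphi$.

The composition $\Phi\Psi$, which maps $A$ to $\Phi(\Psi(A))$, is again a scheme. Its translations of $\varphi$ are the $\Psi$-translations of the $\Phi$-translations of $\varphi$.

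A *padding* is a scheme $\Phi$ such that

- $\Phi$ simplifies every conjunctive formula, and
- for some unary tag $\iota$ and every $A$, the map $a\mapsto\iota(a)$ is a homomorphism $A\to\Phi(A)$ that has a homomorphism $\pi:\Phi(A)\to A$ as a left inverse.

We identify $a$ with $\iota(a)$. Because of $\pi$, a padding maps $\mathcal K_B$ into $\mathcal K_B$.

The formulas simplified by a padding are closed under Boolean connectives. For negation, note that being an element of $\Phi(A)$ is a translation of $y=y$. So a padding simplifies all simple formulas, and consequently the composition of two paddings is a padding.

**Lemma 1.** *For every $m\geq1$ there is a padding $\Psi_m$ that simplifies all formulas*

$$\exists\bar z\,\big(\alpha(\bar y,\bar z)\wedge\beta(\bar y,\bar z)\big)\tag{4}$$

*in which $\bar y\bar z$ has length at most $m$, $\alpha$ is a conjunction of input atoms and equalities, and $\beta$ is a conjunction of negated conjunctive formulas.*

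*Proof.* Consider a structure $P$ with universe $\{1,\dots,l\}$, where $l\leq m$, a number $j$ with $0\leq j<l$, and a tuple $\bar a\in A^j$ such that some homomorphism $P\to A$ sends $(1,\dots,j)$ to $\bar a$. A *patch* of shape $P$ with *base* $\bar a$ consists of $l-j$ new elements and the facts obtained from those of $P$ by substituting $\bar a$ for $1,\dots,j$ and the new elements for $j+1,\dots,l$.

Form $\Psi_m(A)$ by adding $m$ patches to $A$ for each such $P$, $j$ and $\bar a$. This is a scheme: a new element is a term $f(\bar a)$ whose tag records $P$, $j$, the number of the patch, and an element of $P$. Choosing a suitable homomorphism $P\to A$ for each patch gives $\pi$.

Let $\bar s$ be a tuple in $A$, and let $S$ be its set of entries. Let $S^+$ consist of $S$ and the new elements of all patches whose base lies in $S$. By construction:

(a) No fact of $\Psi_m(A)$ contains both an element of $S^+\setminus S$ and an element outside $S^+$.

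Suppose that $\bar s'$ in $A'$ has the same $n$-type as $\bar s$, where $n\geq m$. The existence of a patch is a conjunctive condition on its base with at most $m$ quantifiers. Hence replacing $\bar s$ by $\bar s'$ in terms gives an isomorphism $u\mapsto u'$ between the substructures induced on $S^+$ and $(S')^+$. We claim:

(b) For every tuple $\bar u$ in $S^+$, the $n$-type of $\bar u$ in $\Psi_m(A)$ equals that of $\bar u'$ in $\Psi_m(A')$.

Take witnesses for a formula in the $n$-type of $\bar u$, and let $Y$ be the set of those outside $S^+$. The map $\pi$ sends the substructure induced on $S\cup Y$ to $A$ and fixes $\bar s$. By (T), this substructure has a homomorphism to $A'$ sending $\bar s$ to $\bar s'$. By (a), the union of that homomorphism with $u\mapsto u'$ is a homomorphism from the substructure on $S^+\cup Y$ to $\Psi_m(A')$. So $\bar u'$ satisfies the formula. The other inclusion is symmetric.

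Next we claim:

(c) If a tuple $\bar u$ in $S^+$ satisfies (4) in $\Psi_m(A)$, then witnesses for $\bar z$ can be found in $S^+$.

Take any witnesses $\bar v$. Let $W$ be the set of entries of $\bar u\bar v$, and suppose that $Y=W\setminus S^+$ is nonempty. The substructure induced on $(W\cap S)\cup Y$ has at most $m$ elements, and $\pi$ maps it to $A$ fixing $W\cap S$. So there are $m$ patches that are copies of it over the base $W\cap S$. Their new elements lie in $S^+$. Since $|W\cap S^+|<m$, one of these patches has no new element in $W$. Let $y^*$ be the copy of $y\in Y$ in that patch, and obtain $\bar v^*$ from $\bar v$ by replacing each $y\in Y$ with $y^*$.

By (a), a fact in $\alpha(\bar u,\bar v)$ that involves $Y$ lies within $(W\cap S)\cup Y$, so its copy is a fact too. Equalities are preserved by the replacement. Thus $\alpha(\bar u,\bar v^*)$ holds.

The map that sends each $y^*$ to $y$ and fixes all other elements is an endomorphism of $\Psi_m(A)$, and it sends $\bar u\bar v^*$ to $\bar u\bar v$. Every conjunctive formula false of $\bar u\bar v$ is therefore false of $\bar u\bar v^*$. Thus $\beta(\bar u,\bar v^*)$ holds, and (c) is proved.

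Now take terms $f_1(\bar a_1),\dots,f_k(\bar a_k)$ and let $\bar s=\bar a_1\cdots\bar a_k$. The $m$-type of $\bar s$ determines whether they are elements of $\Psi_m(A)$, and if they are, they lie in $S^+$. By (b), $\Psi_m$ simplifies conjunctive formulas, so it is a padding. By (c) and (b), the truth of (4) on these terms is determined by the $n$-type of $\bar s$, as soon as $n\geq m$ and $n$ bounds the number of quantifiers in $\beta$. ∎

**Lemma 2.** *For every finite set of formulas there is a padding that simplifies all of them.*

*Proof.* We use induction on the largest quantifier depth. For depth 0, take the identity scheme.

Otherwise, the given formulas are Boolean combinations of atomic formulas and finitely many formulas $\exists y\,\psi$, with $\psi$ of smaller depth. Let $\Phi$ be a padding that simplifies all these $\psi$. A $\Phi$-translation of $\exists y\,\psi$ is a disjunction, over the possible tags of $y$, of formulas $\exists\bar z\,\chi$ with $\chi$ simple.

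Write $\chi$ as a disjunction of conjunctions of conjunctive formulas and their negations. Distribute $\exists\bar z$ over the disjunction, and move the quantifiers of the unnegated conjuncts to the front. The translation becomes a disjunction of formulas of the form (4). For $m$ large enough, $\Psi_m$ simplifies all of these. Then $\Phi\Psi_m$ simplifies each $\exists y\,\psi$, and hence the given formulas. ∎

### Closing a derivation into a cycle

A map between inputs is an *$n$-embedding* if it preserves the $n$-type of every tuple.

**Lemma 3.** *Let $\bar c$ in $M$ and $\bar c'$ in $M'$ have the same $n$-type, and let $N$ be obtained from the disjoint union of $M$ and $M'$ by identifying $\bar c$ with $\bar c'$. Then the natural maps from $M$ and $M'$ to $N$ are $n$-embeddings.*

*Proof.* Conjunctive formulas true in $M$ remain true in $N$. Conversely, suppose that a tuple from $M$ satisfies in $N$ a conjunctive formula with at most $n$ quantifiers. Let $Y$ be the set of witnesses outside $M$. By (T), the substructure of $M'$ induced on $\bar c'$ and $Y$ has a homomorphism to $M$ sending $\bar c'$ to $\bar c$. Together with the identity on $M$, it maps the witnesses to witnesses in $M$. The argument for $M'$ is symmetric. ∎

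Tuples $\bar a$, $\bar b$ of equal length are *aligned* if $a_s=b_t$ implies $a_s=b_s$, for all positions $s$ and $t$.

**Lemma 4.** *Let $\bar a,\bar b$ be aligned tuples in $A$ with the same $n$-type, and let $h:A\to B$ be a homomorphism with $h(\bar a)=h(\bar b)$. Let $w=2n+4$. There exist $N\in\mathcal K_B$ and $n$-embeddings $e_i:A\to N$, indexed by the integers modulo $w$, such that $e_i(\bar b)=e_{i+1}(\bar a)$ for all $i$.*

*Proof.* Form $N$ from $w$ disjoint copies of $A$ by identifying $\bar b$ in copy $i$ with $\bar a$ in copy $i+1$, for all $i$. Let $e_i$ map $A$ onto copy $i$. The copies of $h$ agree on identified elements, so $N\in\mathcal K_B$.

Let $K$ be the set of elements that occur in both $\bar a$ and $\bar b$. The tuples are aligned and satisfy the same equalities, so each element of $K$ occupies the same positions in both. It follows that each $e_i$ is injective, that $K$ is shared by all copies, and that every other element of $N$ lies in one copy or in two consecutive copies.

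By symmetry it suffices to consider $e_0$. Suppose that a tuple from copy 0 satisfies in $N$ a conjunctive formula with at most $n$ quantifiers. The witnesses outside $K$ meet at most $2n$ copies. So one of the $2n+1$ copies numbered $2,\dots,w-2$, say copy $j$, contains none of them. That copy meets copy 0 only in $K$. Any fact of copy $j$ used in satisfying the formula thus lies within $K$, and is also a fact of copy 0.

The formula therefore holds in the union of the copies other than $j$. This union is built from copy 0 by attaching copies $1,\dots,j-1$ and then $w-1,\dots,j+1$, one at a time, each along its tuple $\bar a$ or $\bar b$. By Lemma 3 and induction, all copies present at each step are $n$-embedded in their union, so that the next pair of tuples to be identified again have the same $n$-type. Hence the formula holds in copy 0. ∎

**Lemma 5.** *Let $\Pi$ be a stratified program that is tight for every member of $\mathcal K_B$. There exist a padding $\Phi$ and, for each predicate $q$, a formula $\theta_q$ such that, for every $A\in\mathcal K_B$, $\theta_q$ defines in $\Phi(A)$ the extent of $q$ in the answer set of $\Pi(\Phi(A))$.*

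*Proof.* We prove the assertion for the predicates of level at most $\ell$, by induction on $\ell$. For $\ell=0$, take the identity scheme.

Suppose that $\Phi$ and the formulas $\theta_q$ have been found for the levels below $\ell$. Substitute these formulas into the guards of the rules of level $\ell$. By Lemma 2, some padding $\Psi$ simplifies all $\Phi$-translations of the resulting formulas. Let $\Phi'=\Phi\Psi$. Since $\Psi$ maps $\mathcal K_B$ into itself, the formulas $\theta_q$ already found remain correct for $\Phi'$.

Choose $n$ so that all $\Phi'$-translations of the substituted guards are determined by $n$-types. Let $e:A\to N$ be an $n$-embedding between members of $\mathcal K_B$, and let it act on terms by $e(f(\bar a))=f(e(\bar a))$. It sends each instance of a rule of level $\ell$ over $\Phi'(A)$ with a true guard to such an instance over $\Phi'(N)$. Consequently *$e$ sends derivations of level $\ell$ to derivations*.

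We show that the height of these derivations is bounded independently of $A$. Fix $A\in\mathcal K_B$ and a homomorphism $h:A\to B$. For an atom

$$q(f_1(\bar a_1),\dots,f_k(\bar a_k))$$

over $\Phi'(A)$, call $\bar a=\bar a_1\cdots\bar a_k$ its *tuple*. Its *color* consists of $q$, the tags $f_1,\dots,f_k$, the $n$-type of $\bar a$ in $A$, and $h(\bar a)$. The *overlap* of two tuples $\bar a,\bar b$ is the set $\{(s,t):a_s=b_t\}$.

The numbers of colors and of overlaps are bounded independently of $A$. By Ramsey's theorem there is a number $D$, also independent of $A$, with the following property. Any branch with more than $D$ nodes contains three nodes whose atoms have the same color, and whose tuples $\bar a,\bar b,\bar c$, in the order of the branch, are such that the pairs $(\bar a,\bar b)$, $(\bar a,\bar c)$ and $(\bar b,\bar c)$ have the same overlap.

Suppose that some derivation has such a branch. If $a_s=b_t$, then $a_s=c_t$ and $b_s=c_t$, so that $a_s=b_s$. Thus $\bar a$ and $\bar b$ are aligned, and Lemma 4 gives $N\in\mathcal K_B$ and $n$-embeddings $e_i$.

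Let $L$ and $L'$ be the atoms at the first two of the three nodes. They have the same predicate and tags, so $e_i(L')=e_{i+1}(L)$. The image of the derivation under $e_i$ shows that $e_i(L')$ is an ancestor of $e_i(L)$ relative to $\Pi(\Phi'(N))$ and its answer set. Going through all $i$, we find that $e_0(L)$ is its own ancestor. Since $\Phi'(N)\in\mathcal K_B$, this contradicts tightness.

Hence no branch has more than $D$ nodes. Unfolding the rules of level $\ell$, with the substituted guards, $D$ times gives the required formulas $\theta_q$ for the padding $\Phi'$. ∎

**Proof of Theorem 1 (Section 4).** Condition 2 implies condition 1 because nonrecursive programs are tight for every input.

Assume condition 1, and let $q$ be the predicate that defines $Q$. Take $\Phi$ and $\theta_q$ from Lemma 5. By Lemma 2, take a padding $\Psi$ that simplifies the $\Phi$-translations of $\theta_q$, and let $\Phi'=\Phi\Psi$. For $A\in\mathcal K_B$, preservation under the homomorphisms $\iota$ and $\pi$ gives

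$$\bar a\in Q(A)\iff\bar a\in Q(\Phi'(A))\iff\Phi'(A)\models\theta_q(\bar a).$$

The last condition is expressed in $A$ by a simple formula. So for some $n\geq1$, membership in $Q$ is determined on $\mathcal K_B$ by $n$-types.

Call an $n$-type $\tau$ *accepting* if it is the type of some $\bar a\in Q(A)$ with $A\in\mathcal K_B$. Let $\varphi_\tau$ be the conjunction of representatives of the finitely many formulas in $\tau$, including $\exists y\,(y=y)$, written as one conjunctive formula. We claim that the disjunction of $\varphi_\tau$ over all accepting $\tau$ expresses $Q$ on $\mathcal K_B$.

Every tuple in $Q$ satisfies this disjunction. Conversely, let $\tau$ be the type of $\bar a\in Q(A)$, and let $\bar a'$ satisfy $\varphi_\tau$ in $A'\in\mathcal K_B$. Let $C$ be the input whose elements are the variables of $\varphi_\tau$, identified according to its equalities, and whose facts are its input atoms. Let $\bar c$ be the tuple of free variables. There are homomorphisms

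$$(C,\bar c)\to(A,\bar a)\qquad\text{and}\qquad(C,\bar c)\to(A',\bar a').$$

The first shows that $C\in\mathcal K_B$ and that the $n$-type of $\bar c$ is contained in $\tau$. Since $\bar c$ satisfies $\varphi_\tau$, its $n$-type equals $\tau$, and so $\bar c\in Q(C)$. The second homomorphism now gives $\bar a'\in Q(A')$. ∎

### Spurious models of the completion

The next lemma shows that greatest fixpoints become first-order on sufficiently symmetric graphs. Grädel and McColm (1995) used a collapse of this kind to limit the power of deterministic transitive closure.

An *oriented graph* is a directed graph without loops or pairs of opposite edges. Distance, girth and components refer to the underlying undirected graph.

**Lemma 6.** *For every stratified program $\Pi$ with the single input predicate $p$ and a binary predicate $tc$, there are numbers $d$ and $g$ with the following property. If $A$ is a finite oriented graph whose girth, in-degrees and out-degrees are all at least $g$, then the completion of $\Pi(A)$ has a model in which $tc(x,y)$ has the same truth value for all pairs at distance greater than $d$, including infinite distance.*

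*Proof.* Let $T$ be the first-order theory of oriented forests in which all in-degrees and out-degrees are infinite. Up to isomorphism, it has one countable model $F$ with infinitely many components.

Call two tuples *$r$-similar* if, whenever two entries of either tuple are joined by a path of length at most $r$, the corresponding entries of the other are joined by a path with the same length and the same sequence of edge directions. Each class of $r$-similar tuples is definable. Tuples of $F$ that are $r$-similar for all $r$ span isomorphic finite subforests, and a back-and-forth argument extends the isomorphism to an automorphism of $F$.

By compactness, every countable model of $T$ has an elementary extension isomorphic to $F$. It follows that $T$ is complete, and that the complete first-order type of a tuple is determined by the paths between its entries. By compactness again, every formula is invariant in $F$ under $r$-similarity for some $r$. Moreover, $F$ is $\omega$-saturated, because any countable elementary extension of $F$ is isomorphic to $F$ over any given finite tuple.

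We construct, level by level, definable relations on $F$ that satisfy the completed definitions of the predicates of $\Pi$. Suppose that this has been done below level $\ell$. The guards of level $\ell$ are then definable, so they are invariant under $r$-similarity for some $r$. Let $G$ be the greatest fixpoint of the immediate consequence operator of the rules of level $\ell$ over $F$. It is invariant under automorphisms. To show that the extent of each predicate in $G$ is definable, it suffices to show that it is both closed and open in the compact space of complete types.

*Closed.* Let $G_0$ contain all atoms of level $\ell$, and let $G_{i+1}$ be the set of immediate consequences of $G_i$. These sets are definable and decreasing. If an atom belongs to all of them, then one of the finitely many rules derives it from every $G_i$. By saturation, a single instance of that rule does so. Hence $G=\bigcap_iG_i$.

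*Open.* Let $q(\bar a)\in G$, and let $\delta$ bound the finite distances between entries of $\bar a$. Let $\bar b$ be $(r+2\delta)$-similar to $\bar a$. We show that $q(\bar b)\in G$.

Group the entries of $\bar a$ by components. Each group spans a finite subtree, and the corresponding entries of $\bar b$ span an isomorphic subtree. The subtrees obtained in this way from $\bar b$ are at distance greater than $r$ from each other. Let $H$ be the finite subforest spanned by the whole of $\bar b$.

Since degrees are infinite, each of these isomorphisms extends to an embedding of the entire component that sends all further vertices outside $H$. A path between the images of two components must pass through both of the corresponding subtrees, so it is longer than $r$. Map the remaining components of $F$ isomorphically onto distinct components disjoint from $H$.

We have obtained a map $e:F\to F$ with $e(\bar a)=\bar b$ that sends every tuple to an $r$-similar one. It preserves guards, so every atom in $e(G)$ is an immediate consequence of $e(G)$. Hence $e(G)\subseteq G$, and $q(\bar b)\in G$.

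This completes the construction. The formula obtained for $tc$ is invariant under $d$-similarity for some $d$, so it is constant on the pairs at distance greater than $d$. A single first-order sentence expresses both this fact and the fact that our formulas satisfy all completed definitions. It is true in $F$, and so it follows from finitely many axioms of $T$. For $g$ large enough, these axioms hold in every graph $A$ described in the lemma. The relations defined in $A$ by our formulas give the required model. ∎

**Proof of Theorem 2 (Section 5).** If condition 1 holds, then *Def* satisfies conditions 2 and 3. Indeed, apply Theorem 2 of Erdem and Lifschitz (2003) to the facts of an acyclic graph. It shows that these facts together with *Def* are tight on every model of their completion. By Theorem 1 of that paper, the answer set is the only such model.

Now suppose that some $B\in\mathcal K$ has a directed cycle, of length $c$. Recall that $\mathcal K_B\subseteq\mathcal K$.

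*Condition 2 fails.* Transitive closure is preserved under homomorphisms, so by Theorem 1 it would be a union of conjunctive queries on $\mathcal K_B$. Let $j$ bound the number of atoms in each of these queries. A directed path with $j+1$ edges belongs to $\mathcal K_B$, and so do its subgraphs. Its endpoints satisfy one of the conjunctive queries, with witnesses that leave some edge unused. They still satisfy it after that edge is deleted, which is a contradiction.

*Condition 3 fails.* Given $\Pi$, take $d$ and $g$ from Lemma 6, increasing $g$ if necessary so that $g>2d+2$. Arrange $3c$ layers of $g$ vertices in a circle, with all edges from each layer to the next. This oriented graph has a homomorphism to $B$.

Every finite graph has finite covering graphs of arbitrarily large girth, by the residual finiteness of free groups. Take a cover of our graph of girth at least $g$, with the induced orientation, and let $A$ consist of two disjoint copies of it. Then $A\in\mathcal K_B$, and Lemma 6 applies to $A$.

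The endpoints of a directed path of length $d+1$ in $A$ are at distance $d+1$ and belong to the transitive closure. Two vertices from different copies are at infinite distance and do not. So in the model given by Lemma 6, $tc$ is not the transitive closure. ∎

### The two propositions

**Proof of Proposition 1 (Section 3).** We use the following theorem (Papadimitriou 1985; Abiteboul, Hull and Vianu 1995, Section 17.4). On ordered finite structures equipped with predicates for the successor relation and the first and last elements, every polynomial-time query is defined by a program in which negation is applied only to the given predicates and equality. Take such a program, with rules of the form (3), all of one level.

Nonrecursive stratified rules define the three additional predicates from $<$. They also define the lexicographic order $\prec$ on $k$-tuples, and an atom $ord$ saying that $<$ is a strict linear order with at least two elements. Replace each rule (3) by

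$$q'(\bar x,\bar t)\leftarrow ord,\ \bar s\prec\bar t,\ \gamma,\ q_1'(\bar x_1,\bar s),\dots,q_j'(\bar x_j,\bar s),$$

and add $q(\bar x)\leftarrow q'(\bar x,\bar t)$ for the output predicate $q$.

If $ord$ holds, then the primed atoms whose last argument is the $i$-th tuple, counting from 0, form the $i$-th stage of the original least fixpoint. For a suitable $k$, the number $|A|^k$ exceeds the number of ground atoms of the original program whenever $|A|\geq2$, so the fixpoint is reached. The finitely many one-element inputs, up to isomorphism, are handled by additional nonrecursive rules.

The program is tight for every input. If $ord$ is false, no recursive rule has a true body. If it is true, the last argument decreases from a primed atom to each of its primed parents. ∎

**Proof of Proposition 2 (Section 6).** Let $X$ be the answer set, and let $W$ be the set of vertices at which an infinite directed walk starts.

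If the graph is acyclic, induction on derivations shows that $r(x,y,u)\in X$ only if there is a directed path of positive length from $x$ to $y$. In particular the third rule is never used, and $cyclic\notin X$.

Suppose that the graph has a cycle. Then $W$ is nonempty, and every element of $W$ has a successor in $W$. By induction on the length of a nonempty walk from $x$ to $y$, the first two rules derive $r(x,y,u)$ for all $u\in W$. So for $v$ on a cycle, $r(v,v,w)\in X$ for all $w\in W$. It follows that $cyclic\in X$ and, by the third rule, that $r(x,y,u)\in X$ for all $x,y$ and all $u\in W$.

In either case, every model of the completion contains $X$, and hence all atoms $r(x,y,u)$ with $u\in W$. For $u\notin W$, the completion determines the atoms with last argument $u$ from those whose last argument is a successor of $u$. By induction on the length of the longest walk from $u$, these atoms are determined uniquely. Then so is $cyclic$.

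Finally, having a cycle is preserved under homomorphisms. It is not a union of conjunctive queries, because a conjunctive sentence with at most $j$ atoms that holds in a directed cycle of length $j+1$ still holds after some edge is deleted. The last assertion follows by Corollary 1. ∎

## 8 Conclusion

Stratified programs that are tight for all finite inputs can express every polynomial-time query on ordered inputs. But the only queries preserved under homomorphisms on the class of all inputs that they can express are those that need no recursion. A tight stratified definition of reachability thus has to rely on an assumption about the input, or on features such as arithmetic that our language lacks. Among the assumptions closed under inverse homomorphisms, the acyclicity condition of Erdem and Lifschitz is exactly what transitive closure requires.

Program (2) shows that a correct completion is possible even for queries that have no tight stratified definition. We do not know a characterization of the queries defined by negation-free programs whose completion has a single model on every finite input.

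## References

Abiteboul, S., Hull, R., and Vianu, V. 1995. *Foundations of Databases*. Addison-Wesley.

Ajtai, M. and Gurevich, Y. 1994. Datalog vs first-order logic. *Journal of Computer and System Sciences* 49, 562–588.

Apt, K., Blair, H., and Walker, A. 1988. Towards a theory of declarative knowledge. In *Foundations of Deductive Databases and Logic Programming*. Morgan Kaufmann, 89–148.

Asuncion, V., Lin, F., Zhang, Y., and Zhou, Y. 2012. Ordered completion for first-order logic programs on finite structures. *Artificial Intelligence* 177–179, 1–24.

Clark, K. 1978. Negation as failure. In *Logic and Data Bases*. Plenum Press, 293–322.

Dawar, A. and Kreutzer, S. 2008. On Datalog vs. LFP. In *Proc. ICALP 2008*.

Erdem, E. and Lifschitz, V. 2003. Tight logic programs. *Theory and Practice of Logic Programming* 3, 499–518. arXiv:cs/0302038.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Journal of Methods of Logic in Computer Science* 1, 51–60.

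Fandinno, J., Lifschitz, V., and Temple, N. 2024. Locally tight programs. *Theory and Practice of Logic Programming*. arXiv:2204.10789.

Feder, T. and Vardi, M. Y. 2003. Homomorphism closed vs. existential positive. In *Proc. LICS 2003*.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. Fifth International Conference and Symposium on Logic Programming*, 1070–1080.

Grädel, E. and McColm, G. 1995. On the power of deterministic transitive closures. *Information and Computation* 119, 129–135.

Herwig, B. and Lascar, D. 2000. Extending partial automorphisms and the profinite topology on free groups. *Transactions of the American Mathematical Society* 352, 1985–2021.

Kolaitis, Ph. G. 1990. Implicit definability on finite structures and unambiguous computations. In *Proc. LICS 1990*, 168–180.

Papadimitriou, C. H. 1985. A note on the expressive power of Prolog. *Bulletin of the EATCS* 26, 21–23.

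Rossman, B. 2008. Homomorphism preservation theorems. *Journal of the ACM* 55(3).

Rossman, B. 2025. Equi-rank homomorphism preservation theorem on finite structures. In *Proc. CSL 2025*.
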